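\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\bg}{\mathbf g}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\title{Optimal Sizes of Deep Neural Operators for Probabilistic Models}
\author{Claude}
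\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large a branch--trunk ReLU network must be to approximate Lipschitz operators in the $S^2$ norm of a stochastic process. The process need only have a square-integrable running maximum. For every such process we bound the number of sensors, the number of trunk functions and the logarithm of the branch size in terms of pathwise quantization numbers. The upper and lower bounds agree up to constants that do not depend on the process. We also find the exact tail condition that guarantees the rates known for bounded domains. Finally, we show that the American pricing operator of any strong Markov process with Lipschitz price functions and a moment of order above two needs only polynomial size, although general monotone sublinear operators need exponential size.
\end{abstract}

\section{Introduction}

A neural operator approximates a map between function spaces, such as the map from the payoff of an option to its price surface. In the branch--trunk architecture \cite{CC,Lu}, a branch network reads the input at $N_2$ sensors and returns the coefficients of $N_1$ trunk functions. The basic quantitative question is how $N_1$, $N_2$ and the branch size $K$ must grow as the error $\eps$ decreases.

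On bounded domains, upper bounds were proved in \cite{LMK,LZLS}. Lanthaler and Stuart \cite{LS} and Lanthaler \cite{La} showed that general Lipschitz operators need exponentially many parameters or bits. The bound in \cite{La} is expressed through the metric entropy of the input class, which has order $\eps^{-d}$ for Lipschitz functions on a cube \cite{KT}. Liu and Shen \cite{LiuShen} give bounds in terms of widths and covering numbers of abstract compact sets, and matching bounds for targets with fixed finite-dimensional factors. In these general results the complexity of the input class is taken as given. The entropy of Lipschitz functions under log-concave measures is estimated in \cite{BK}.

Bayraktar, Feng, Zhang and Zhang \cite{BFZZ} posed the problem on the whole space, with errors measured along a stochastic process; see \cite{DFW} for an extension to stochastic heat equations. Their operator theorem \cite[Section 4.3]{BFZZ} assumes that the running maximum has a tail of order $\exp(-cr^\alpha)$. This excludes lognormal and power tails, hence the Black--Scholes asset price and many jump models.

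We remove the tail assumption and solve the problem for each process separately. Let $n(\eps)$ be the least number of points needed, besides the starting point, so that the largest distance from the path to these points has $L^2$ norm at most $\eps$. Write $n_1$ and $n_2$ for these numbers on the input and output sides. Theorems \ref{thm:operator} and \ref{thm:lower} show that the optimal values are
\[
N_2\approx n_1(\eps),\qquad
\log K\approx H(\eps):=\log(1+1/\eps)+\sum_{k\ge0}n_1(2^k\eps),\qquad
N_1\approx\min\{n_2(\eps),e^{\Theta(H(\eps))}\}.
\]
Here $\approx$ allows constant factors, in the bounds and in $\eps$, that do not depend on the process. The main step is a lower bound on the entropy and widths of the Lipschitz class in the $S^2$ norm. This norm is not an integral over the state space, and the process may be degenerate, discontinuous or non-Markovian. Theorem \ref{thm:tail} then shows that the law of the running maximum guarantees $n(\eps)=O(\eps^{-d})$ in $\R^d$ exactly when the maximum lies in the Lorentz space $L^{2,2d/(d+2)}$. For inputs on $\R^{d_1}$ and outputs on $\R^{d_2}$, the comparison is as follows.

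\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
 & \cite{BFZZ} & Corollary \ref{cor:rates}\\ \hline
Running maximum & tail $\exp(-cr^\alpha)$ & in $L^{2,2d_i/(d_i+2)}$ (sharp)\\
Error & $\E\sup_t|\cdot|$ & $(\E\sup_t|\cdot|^2)^{1/2}$\\
Sensors $N_2$ & $\eps^{-d_1d_2-d_1}$ & $\eps^{-d_1}$ (sharp)\\
Trunk functions $N_1$ & $\eps^{-d_2}$ & $\eps^{-d_2}$ (sharp)\\
$\log K$ & $\eps^{-d_1d_2-d_1}\log(1/\eps)$ & $\eps^{-d_1}$ (sharp)\\
Hidden layers of the branch & $N_2^2\log(1/\eps)$ & $3$\\ \hline
\end{tabular}
\end{center}

Smaller networks require structure. Results of this kind exist for families of BSDEs \cite{FK}, for envelope semigroups given by one-step schemes \cite{BSS}, and for optimal stopping with a fixed payoff \cite{Go}. For the American pricing operator, the size in \cite[Section 6.1]{BFZZ} is exponential in $\eps^{-4d_1d_2-2d_1}$. Theorem \ref{thm:american} gives polynomial size for every strong Markov process with Lipschitz price functions and a moment of order above two. It uses no stochastic differential equation and no estimate on the increments of the process. We do not claim that its exponent is optimal, and our constants depend on the dimension.

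Sections \ref{sec:assm} and \ref{sec:arch} fix the assumptions and the architecture. Section \ref{sec:scaling} treats functions, functionals and operators in turn, and then proves the lower bounds and the tail criterion. European and American options are the subject of Sections \ref{sec:eu} and \ref{sec:am}.

\section{Assumptions}\label{sec:assm}

Put $w(x)=1+|x|$. A \emph{state space} $(E,\rho)$ is either $\R^d$ with the Euclidean distance, or $[0,T]\times\R^d$ with
\begin{equation}\label{eq:metric}
\rho\big((t,x),(s,y)\big)=|x-y|+|w(x)-w(y)|+\min\{w(x),w(y)\}\sqrt{|t-s|/T}.
\end{equation}
The second choice is suited to price surfaces. Its last two terms satisfy the triangle inequality. Indeed, if the value of $w$ at an intermediate point is $a>0$ below the smaller endpoint value, the second term gains $2a$ and the third loses at most $a$.

In both spaces closed balls are compact, and the following doubling property holds:
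\begin{equation}\label{eq:doubling}
\text{a ball of radius $r$ contains at most $C(d)$ points at mutual distances $\ge r/20$.}
\end{equation}
For \eqref{eq:metric}, a point $(s,y)$ in the ball about $(t,x)$ has $|x-y|\le r$ and $\sqrt{|t-s|/T}\le\theta_0:=\min\{1,r/w(x)\}$, and $w(y)\theta_0\le2r$. It therefore suffices to cut the ranges of $s$ and $y$ into boundedly many equal pieces.

We fix state spaces $E_1,E_2$ of spatial dimensions $d_1,d_2$, and denote the origin of either by $o$. Each carries a progressively measurable process, written $X$ in both cases, on a filtered probability space with the usual conditions. The starting point is deterministic and is translated to $o$.

\begin{assumption}\label{ass:X}
Both processes satisfy $X_0=o$ and $\E\sup_{t\le T}\rho(X_t,o)^2<\infty$.
\end{assumption}

This assumption is in force throughout. It says only that Lipschitz functions have finite $S^2$ seminorm
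\[
\|f\|=\Big(\E\sup_{0\le t\le T}|f(X_t)|^2\Big)^{1/2}.
\]
Let $\cV$ be the space of Borel functions with $\|f\|<\infty$. We have $\|1\|=1$ and $|f(o)|\le\|f\|$, and $|f|\le|f'|$ implies $\|f\|\le\|f'\|$.

\begin{definition}[Inputs, outputs and operators]
Fix $L\ge1$. Let $\cG$ be the set of $1$-Lipschitz functions on $E_1$ with $|g(o)|\le1$. Let $\cU$ be the set of $L$-Lipschitz functions on $E_2$. The class $\Lip_L$ consists of the operators $\Gamma:\cG\to\cU$ with $\|\Gamma g-\Gamma g'\|\le L\|g-g'\|$ for all $g,g'\in\cG$.
\end{definition}

These are the Lipschitz hypotheses of \cite{BFZZ}, with the inputs rescaled.

\begin{definition}[Pathwise quantization numbers]
For a finite set $A\subset E$ put $\rho_A(x)=\rho(x,A\cup\{o\})$, and let
\[
n(\eps)=\min\{|A|:\ \|\rho_A\|\le\eps\}.
\]
We write $n_i$ for this function on $E_i$, and set $H(\eps)=\log(1+1/\eps)+\sum_{k\ge0}n_1(2^k\eps)$.
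\end{definition}

By dominated convergence,
\begin{equation}\label{eq:tight}
\|\rho_\emptyset\one_{\{\rho_\emptyset>R\}}\|\to0\qquad(R\to\infty),
\end{equation}
so $n(\eps)$ is finite. It vanishes for $\eps\ge\|\rho_\emptyset\|$, so $H(\eps)$ is finite too. The letters $c,C$ denote positive constants that depend only on $d_1,d_2,L$. Constants implied by $O(\cdot)$ and $\asymp$ may also depend on the processes.

\section{Deep Operator Architecture}\label{sec:arch}

A \emph{network} is an alternating composition of affine maps and the coordinatewise map $a\mapsto a_+=\max\{a,0\}$, beginning and ending with an affine map. Its \emph{size} is the number of nonzero weights and biases. An \emph{operator network} has the form
\[
\Gamma_\theta(g)(z)=\sum_{k=1}^{N_1}a_k(\bg)\,q_k(z),\qquad \bg=(g(x_1),\dots,g(x_{N_2})),\qquad N_1\ge1,
\]
with sensors $x_i\in E_1$, a branch network $a:\R^{N_2}\to\R^{N_1}$ of size $K$, and a trunk network $q:E_2\to\R^{N_1}$. Its \emph{error} for $\Gamma$ is $\sup_{g\in\cG}\|\Gamma g-\Gamma_\theta g\|$. Separate scalar networks, as in \cite{BFZZ}, are obtained by making $N_1$ copies.

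Networks compute maxima and minima exactly, since $a=a_+-(-a)_+$ and $\min\{a,b\}=a-(a-b)_+$. For the lower bounds we quote two results.

\begin{lemma}[Goldberg and Jerrum \cite{GJ}]\label{lem:VC}
Fix a directed acyclic graph of ReLU units with $p$ real parameters and a thresholded affine output. The resulting classifiers have VC dimension at most an absolute constant times $p^2$.
\end{lemma}

\begin{lemma}[Warren \cite{Wa}, Pollack and Roy \cite{PR}]\label{lem:warren}
A list of $M$ real polynomials of degree at most $2$ in $\ell\le M$ variables attains at most $(16eM/\ell)^\ell$ sign vectors in $\{-1,0,1\}^M$.
\end{lemma}

\section{Optimal neural scaling}\label{sec:scaling}

The upper bounds use two partitions of unity that networks compute exactly, one on $E_2$ and one on $\cG$. The output is then a convex combination, so the errors of the $N_1$ coefficients do not add up.

\subsection{Function Approximation}

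\begin{theorem}\label{thm:function}
Let $0<\delta\le1$ and $N=n_2(\delta)+1$. There are points $b_1,\dots,b_N\in E_2$ and a network $q=(q_1,\dots,q_N)$ with $q_k\ge0$ and $\sum_kq_k=1$ on $E_2$, such that $Iu=\sum_ku(b_k)q_k$ satisfies
\[
\|u-Iu\|\le(3\sqrt{d_2}+4)\,\Lip(u)\,\delta
\]
for every Lipschitz function $u$. The network has depth at most $C\log(2N)$ and size at most $CN\log(2N\|w\|/\delta)$.
\end{theorem}

\begin{proof}
Let $B$ attain $n_2(\delta)$ and list $B\cup\{o\}$ as $b_1,\dots,b_N$. We first replace $\rho(\cdot,b_k)$ by a small network $\tilde\rho_k$. On $\R^{d_2}$ take the $\ell^1$ distance to $b_k$. On $[0,T]\times\R^{d_2}$, put $J=\lceil\log_2(\|w\|/\delta)\rceil$ and let $\zeta$ interpolate the square root linearly between the nodes $0,4^{-J},\dots,4^{-1},1$. Then $\zeta(a)\le\sqrt a\le2\zeta(a)+2^{-J}$ on $[0,1]$. For $b_k=(s,y)$ set
\[
\tilde\rho_k(t,x)=|x-y|_1+w(y)\,\zeta(|t-s|/T).
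\]
Using $|w(x)-w(y)|\le|x-y|$, we obtain in both cases
\[
\tilde\rho_k\le\sqrt{d_2}\,\rho(\cdot,b_k),\qquad \rho(\cdot,b_k)\le3\tilde\rho_k+\delta w/\|w\|.
\]
Define
\[
m_k=\min_{j\le k}\tilde\rho_j,\qquad S_k=\big(1-(m_k-m_N)/\delta\big)_+,\qquad S_0=0,\qquad q_k=S_k-S_{k-1}.
\]
The $S_k$ increase to $S_N=1$, so the $q_k$ form a partition of unity. Where $q_k>0$ we have $\tilde\rho_k=m_k<m_N+\delta$. Therefore
\[
|u-Iu|\le\Lip(u)\sum_kq_k\,\rho(\cdot,b_k)\le\Lip(u)\big(3\sqrt{d_2}\,\rho_B+3\delta+\delta w/\|w\|\big),
\]
which gives the error bound. Each $\tilde\rho_k$ has size at most $C(J+1)$. All the $m_k$ are computed in $\lceil\log_2N\rceil$ layers of size $CN$: layer $i$ replaces entry $k$ by the minimum of entries $k$ and $k-2^{i-1}$, when the latter exists.
\end{proof}

\subsection{Functional Approximation}

We first cover $\cG$, using the multiscale volume argument of Lorentz \cite{Lo}.

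\begin{lemma}\label{lem:cover}
For $0<\delta\le1$ there are $M\le17^{H(\delta)}$ functions $g_1,\dots,g_M\in\cG$ such that $\min_j\|g-g_j\|\le4\delta$ for every $g\in\cG$.
\end{lemma}

\begin{proof}
Let $\mathcal N(r)$ be the number of closed $r$-balls, centered in $\cG^0=\{g\in\cG:g(o)=0\}$, needed to cover $\cG^0$. Given $r>0$, let $A$ attain $n_1(r)$ and let $\Pi$ be a Borel nearest-point map onto $A\cup\{o\}$. For $g\in\cG^0$ we have $\|g-g\circ\Pi\|\le r$, and $g\circ\Pi$ lies in a fixed space of dimension at most $n_1(r)$.

Consider elements of $\cG^0$ that lie in one such ball of radius $6r$ and are more than $3r$ apart. Their compositions with $\Pi$ lie in a ball of radius $8r$ and are more than $r$ apart. By comparison of volumes there are at most $17^{n_1(r)}$ of them. Hence $\mathcal N(3r)\le17^{n_1(r)}\mathcal N(6r)$. Moreover $\mathcal N(3r)=1$ once $n_1(r)=0$. Iterate over $r=2^k\delta$, and approximate $g(o)$ within $\delta$ by one of $\lceil1/\delta\rceil$ constants in $[-1,1]$.
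\end{proof}

\begin{theorem}\label{thm:functional}
Let $0<\delta\le1$ and let $g_1,\dots,g_M$ be as in Lemma \ref{lem:cover}. There are $N_2=n_1(\delta)+1$ sensors and a network $\pi=(\pi_1,\dots,\pi_M)$, with three hidden layers and size at most $e^{CH(\delta)}$, such that for every $g\in\cG$
\begin{equation}\label{eq:pi}
\pi_j(\bg)\ge0,\qquad\sum_j\pi_j(\bg)=1,\qquad \pi_j(\bg)>0\ \Longrightarrow\ \|g-g_j\|\le16\delta.
\end{equation}
In particular, every $L$-Lipschitz functional $\mathsf F$ on $\cG$ is within $16L\delta$ of $\sum_j\mathsf F(g_j)\pi_j(\bg)$.
\end{theorem}

\begin{proof}
Let $A$ attain $n_1(\delta)$ and use $A\cup\{o\}$ as sensors, with nearest-point map $\Pi$. Regard $y\in\R^{N_2}$ as a function on the sensors and put $|y|_A=\|y\circ\Pi\|$. For $g,g'\in\cG$,
\[
\big|\,|\bg-\bg'|_A-\|g-g'\|\,\big|\le2\delta.
\]
A $\frac12$-net of the dual unit ball of $|\cdot|_A$ gives at most $5^{N_2}$ linear forms $\ell_i$ with $\frac12|y|_A\le\max_i\ell_i(y)\le|y|_A$. The three hidden layers compute
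\[
r_{ij}=\big(\ell_i(\bg-\bg_j)-6\delta\big)_+,\qquad
s_j=\Big(1-\delta^{-1}\sum_ir_{ij}\Big)_+,\qquad
t_j=(1-s_1-\dots-s_j)_+ .
\]
Set $t_0=1$ and $\pi_j=t_{j-1}-t_j\ge0$.

Some $j$ has $\|g-g_j\|\le4\delta$, and then $s_j=1$. Thus $t_M=0$ and $\sum_j\pi_j=1$. If $\pi_j>0$, then $s_j>0$, so $\max_i\ell_i(\bg-\bg_j)<7\delta$ and $\|g-g_j\|\le14\delta+2\delta$. The size is at most $C(MN_25^{N_2}+M^2)\le e^{CH(\delta)}$, because $H(\delta)\ge\log2+n_1(\delta)$.
\end{proof}

\subsection{Operator Approximation}

\begin{theorem}[Operator]\label{thm:operator}
There is $c>0$ such that, for $0<\eps\le1$ and $\delta=c\eps$, every $\Gamma\in\Lip_L$ has an operator network of error at most $\eps$ with
\[
N_2=n_1(\delta)+1,\qquad N_1=n_2(\delta)+1,\qquad K\le N_1e^{CH(\delta)}.
\]
The trunk is that of Theorem \ref{thm:function}. The branch has three hidden layers, and only its output layer depends on $\Gamma$. If the trunk may also depend on $\Gamma$, one can achieve
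\[
N_1\le\min\{n_2(\delta)+1,\,17^{H(\delta)}\},\qquad K\le e^{CH(\delta)}.
\]
\end{theorem}

\begin{proof}
Put $a_k(\bg)=\sum_j(\Gamma g_j)(b_k)\,\pi_j(\bg)$, so that $\Gamma_\theta g=\sum_j\pi_j(\bg)\,I\Gamma g_j$. By \eqref{eq:pi} and Theorem \ref{thm:function},
\[
\|\Gamma g-\Gamma_\theta g\|\le\sum_j\pi_j(\bg)\big(\|\Gamma g-\Gamma g_j\|+\|\Gamma g_j-I\Gamma g_j\|\big)\le(20+3\sqrt{d_2})L\delta.
\]
If $M\ge n_2(\delta)+1$, this network also satisfies the last assertion. Otherwise use $\pi$ as the branch and $(I\Gamma g_j)_{j\le M}$ as the trunk.
\end{proof}

\begin{remark}
Suppose that $\Gamma$ maps only a subset of $\cG$ into $\cU$, with modulus of continuity $\omega$. In the output layer, replace $g_j$ by an element of that subset at which $\pi_j>0$, and omit $j$ if there is none. The error is then at most $\omega(32\delta)+C\delta$. This covers the H\"older-type condition of \cite[Section 6.1]{BFZZ} for operators with values in $\cU$.
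\end{remark}

\subsection{Lower Bounds}

\begin{theorem}[Optimality]\label{thm:lower}
There are $c,C>0$ with the following property. Let $0<\eps\le1/C$. Suppose that every $\Gamma\in\Lip_1$ has an operator network of error at most $\eps$ with at most $N_2$ sensors, at most $N_1$ trunk functions and branch size at most $K$. Then
\[
N_2\ge n_1(2\eps),\qquad N_1\ge c\min\{n_2(C\eps),\,e^{cH(C\eps)}\},\qquad \log(2+K)\ge cH(C\eps).
\]
The sensors, the architecture and the weights may all depend on $\Gamma$, and the trunk functions may be arbitrary elements of $\cV$.
\end{theorem}

The proof needs three lemmas. The first is a selection of Vitali type.

\begin{lemma}\label{lem:select}
Let $s:E\to(0,\infty)$ satisfy $\inf s>0$, and let $k\ge0$ be an integer. Either there are $k+1$ disjoint closed balls $B(x,s(x))$ that avoid $o$, or there is a set $A$ with $|A|\le k$ and $\rho_A\le3s$.
\end{lemma}

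\begin{proof}
Given $x_1,\dots,x_{i-1}$, let $U_i=\{\rho_{\{x_1,\dots,x_{i-1}\}}>3s\}$. If $U_i$ is empty for some $i\le k+1$, the second alternative holds. Otherwise choose $x_i\in U_i$ with $s(x_i)\le2\inf_{U_i}s$. For $i<j$ we have $x_j\in U_j\subset U_i$, so $\rho(x_i,x_j)>3s(x_j)\ge s(x_i)+s(x_j)$. Also $\rho(x_j,o)>3s(x_j)$.
\end{proof}

The next lemma is the main step. It finds a large cube in the Lipschitz class of any process. Its proof uses the filtering argument of Lin and Vitter \cite{LV} and the radii of Mettu and Plaxton \cite{MP}, both from facility location, and the variational proof of Lozanovskii's factorization \cite{Loz}.

\begin{lemma}\label{lem:cube}
There is $c_0\in(0,1]$, depending only on the dimension, with the following property. Let $n=n(\eps)\ge1$ and $\theta=c_0\eps$. There are $m\ge c_0n$ nonnegative $1$-Lipschitz functions $\psi_1,\dots,\psi_m$, with $\psi_i(o)=0$ and $\psi_i\psi_j=0$ for $i\ne j$, and positive linear functionals $\lambda_1,\dots,\lambda_m$ on $\cV$, such that
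\begin{equation}\label{eq:cube}
\lambda_i(\psi_j)=\one_{\{i=j\}},\qquad\Big\|\sum_i\psi_i\Big\|\le\theta,\qquad\sum_i|\lambda_i(f)|\le\frac{2m}\theta\|f\|\quad(f\in\cV).
\end{equation}
\end{lemma}

\begin{proof}
Put $k=\lfloor(n-1)/2\rfloor$, so that $2k<n\le2(k+1)$.

\smallskip\noindent\textbf{Step 1 (from the norm to a linear functional).}
Let $r=\sum_jp_j\rho_{A_j}$ be a finite convex combination with all $|A_j|\le k$, and let $s=2r+\eta$ with $\eta>0$. The measure $\sum_jp_j\sum_{a\in A_j}\delta_a$ has total mass at most $k$. By Markov's inequality, the indices with $\rho_{A_j}(x)\le s(x)$ have total weight at least $1/2$. So each closed ball $B(x,s(x))$ that avoids $o$ has mass at least $1/2$, and at most $2k$ such balls can be disjoint. Lemma \ref{lem:select} gives a set $A$ with $|A|\le2k<n$ and $\rho_A\le6r+3\eta$. Since $\|\rho_A\|>\eps$ and $\eta$ is arbitrary, $\|r\|\ge\eps/6$.

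The functions in $\cV$ that dominate some such $r$ thus form a convex set disjoint from the open ball $\{\|f\|<\eps/6\}$. The Hahn--Banach theorem gives a linear functional $\mu$ on $\cV$ with
\begin{equation}\label{eq:mu}
|\mu(f)|\le\|f\|,\qquad\mu(\rho_A)\ge\eps/6\quad\text{whenever }|A|\le k.
\end{equation}
It is positive, because the convex set is stable under addition of nonnegative functions. Moreover $\mu(1)>0$, since otherwise \eqref{eq:tight} would give $\mu(\rho_\emptyset)=0$.

\smallskip\noindent\textbf{Step 2 (disjoint bumps).}
We construct $m'\ge c_1n$ nonnegative $1$-Lipschitz functions $\phi_i$, where $c_1\in(0,1]$ depends only on the dimension, such that
\begin{equation}\label{eq:bumps}
\phi_i(o)=0,\qquad\phi_i\phi_j=0\quad(i\ne j),\qquad\mu(\phi_i)\ge\eps/(6n).
\end{equation}
Put $\gamma=\eps/n$ and $\tau_{x,s}=(s-\rho(\cdot,x))_+$. The function $s\mapsto\mu(\tau_{x,s})$ is continuous, nondecreasing and at most $s$. It is unbounded because $\mu(1)>0$. Choose $s(x)\ge\gamma$ at which it equals $\gamma$, and apply Lemma \ref{lem:select}. In the first alternative, the $k+1\ge n/2$ tents satisfy \eqref{eq:bumps}.

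In the second alternative, there is a set $A$ with $|A|\le k$ and $\mu(\tau_{x,\rho_A(x)/3})\le\gamma$ for all $x$. By \eqref{eq:tight}, for large $R$ the compact set $\cK=\{\rho_A\ge\eps/24,\ \rho_\emptyset\le R\}$ satisfies $\|\rho_A\one_{\cK^c}\|\le\eps/12$. Take a maximal family of points $z_i\in\cK$ with
\[
\rho(z_i,z_j)>(r_i+r_j)/20\quad(i\ne j),\qquad\text{where } r_i=\rho_A(z_i).
\]
The family is finite. Put $\tau_i=\tau_{z_i,r_i/3}$, which vanishes at $o$. By maximality, each $x\in\cK$ has an index $i$ with
\[
\rho(x,z_i)\le\frac{\rho_A(x)+r_i}{20}\le\frac{2r_i+\rho(x,z_i)}{20}.
\]
Then $\rho(x,z_i)\le r_i/6$, and so $\rho_A(x)\le7r_i/6\le7\tau_i(x)$. With \eqref{eq:mu} this gives $\sum_i\mu(\tau_i)\ge\eps/84$.

If $\tau_i\tau_j\not\equiv0$, then $|r_i-r_j|\le\rho(z_i,z_j)\le(r_i+r_j)/3$. Hence $r_i/2\le r_j\le2r_i$ and $\rho(z_i,z_j)\le r_i$. By \eqref{eq:doubling}, each tent overlaps at most $C$ others. A greedy coloring therefore gives a disjoint subfamily of total $\mu$-mass at least $c_2\eps=c_2n\gamma$.

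Each tent has mass at most $\gamma$. Collect the tents of this subfamily into groups of mass in $[\gamma,2\gamma)$, leaving a remainder of mass below $\gamma$. If $c_2n\ge2$, there are at least $c_2n/4$ groups, and we let $\phi_i$ be the sum over the $i$th group. This sum is also a maximum, so it is $1$-Lipschitz. If $c_2n<2$, the single function $\phi_1=\rho_\emptyset$ suffices.

\smallskip\noindent\textbf{Step 3 (normalization).}
Set $c_0=c_1/12$. For $a\in\R^{m'}$ put $|a|_*=\|\sum_ia_i\phi_i\|=\|\sum_i|a_i|\phi_i\|$. By \eqref{eq:mu} and \eqref{eq:bumps},
\[
|a|_*\ge\frac{2\theta}{m'}\sum_i|a_i|.
\]
Let $\omega$ maximize $\prod_i\omega_i$ on the compact convex set $\{a\ge0:|a|_*\le\theta\}$. All $\omega_i$ are positive and $\sum_i\omega_i\le m'/2$. So the number $m$ of indices with $\omega_i\le1$ is at least $m'/2$.

Differentiating $\sum_i\log a_i$ at $\omega$ shows that $\sum_ia_i/\omega_i\le m'$ on this convex set. By homogeneity, the linear functional
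\[
\nu\Big(\sum_ia_i\phi_i\Big)=\frac\theta{m'}\sum_i\frac{a_i}{\omega_i}
\]
satisfies $\nu(f)\le\|f_+\|$. Extend it to $\cV$ under this sublinear bound; the extension is positive. For the $m$ indices with $\omega_i\le1$, define
\[
\psi_i=\omega_i\phi_i,\qquad\lambda_i(f)=\frac{m'}\theta\,\nu(f\one_{\{\phi_i>0\}}).
\]
The first two properties in \eqref{eq:cube} hold by construction. The third follows from $\sum_i|\lambda_i(f)|\le(m'/\theta)\nu(|f|)$.
\end{proof}

By rescaling $\psi_i$ and $\lambda_i$, we may use the same $c_0$ on $E_1$ and $E_2$. For $S\subset\{1,\dots,m\}$, the function $\psi_S=\sum_{i\in S}\psi_i$ is $1$-Lipschitz. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of all subsets. A greedy choice gives a family $\mathcal C$ of at least $e^{m/8}$ sets whose pairwise symmetric differences exceed $m/4$. By \eqref{eq:cube},
\begin{equation}\label{eq:code}
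\theta/8\le\|\psi_S-\psi_{S'}\|\le\theta\qquad\text{for distinct }S,S'\in\mathcal C.
\end{equation}

\begin{lemma}\label{lem:pack}
For $0<\eps\le1$, the class $\cG$ contains $P\ge e^{cH(\eps)}$ functions at mutual distances at least $c_0\eps/32$ that span a space of dimension at most $1+8\log P$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:cube} at each scale $2^{10j}\eps$, $j\ge0$, at which $n_1$ is nonzero. Denote the resulting objects by $m_j,\psi^j_S,\mathcal C_j$. Consider the functions
\[
a+\sum_j2^{-5j-1}\psi^j_{S_j},\qquad a\in\eps\mathbb Z\cap[-1,1],\quad S_j\in\mathcal C_j .
\]
They belong to $\cG$. Two of them with different $a$ differ by at least $\eps$ at $o$. If they have the same $a$, let $j$ be the largest index at which the sets differ. By \eqref{eq:code}, their distance is at least
\[
\frac{c_0\eps}2\Big(\frac{32^j}8-\sum_{i<j}32^i\Big)\ge\frac{c_0\eps}{32}.
\]
Thus $\log P\ge\log(1+1/\eps)+\frac18\sum_jm_j$, while the span has dimension at most $1+\sum_jm_j$. Since $n_1$ is nonincreasing, $\sum_jm_j\ge\frac{c_0}{10}\sum_kn_1(2^k\eps)$.
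\end{proof}

We can now prove the theorem. The use of VC dimension follows Yarotsky \cite{Ya}, the passage from input packings to operators follows \cite{La}, and the count of sign matrices is that of \cite{AFR}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\Delta=1024\eps/c_0$, and assume $\Delta\le1$. Let $g_1,\dots,g_P$ be given by Lemma \ref{lem:pack} at scale $\Delta$. They are $32\eps$-separated.

\smallskip\noindent\textbf{Step 1 (sensors).}
Let $\Gamma g$ be the constant function $\|g\|$, and let $A$ be the set of sensors used for it. The inputs $0$ and $\rho_A$ have the same data, so $\|\rho_A\|\le2\eps$. Hence $N_2\ge n_1(2\eps)$.

\smallskip\noindent\textbf{Step 2 (branch size).}
For $\mathcal A\subset\{g_1,\dots,g_P\}$, let $\Gamma g$ be the constant function $\min\{32\eps,\operatorname{dist}(g,\mathcal A)\}$. This operator belongs to $\Lip_1$, and its network satisfies $\Gamma_\theta(g_j)(o)\le16\eps$ exactly when $g_j\in\mathcal A$.

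Give the span of the $g_j$ linear coordinates $y\in\R^\ell$, where $\ell\le1+8\log P$. Wherever the sensors lie, $\bg$ is a linear function of $y$. At most $K$ hidden units of the branch have a nonzero incoming weight or bias. So $y\mapsto\Gamma_\theta(g)(o)$ is computed by one fixed graph, with $K$ ReLU units and an affine output, in which each unit is connected to $y$ and to all earlier units. This graph has at most $(K+\ell+1)^2$ parameters and shatters $P$ points. Lemma \ref{lem:VC} gives
\[
P\le C(K+2+8\log P)^4,
\]
and hence $\log(2+K)\ge c\log P\ge cH(\Delta)$.

\smallskip\noindent\textbf{Step 3 (trunk functions).}
We may assume $n_2(\Delta)\ge1$. Apply Lemma \ref{lem:cube} on $E_2$ at scale $\Delta$, so that $\theta=1024\eps$, and put $p=\min\{P,m\}$. Suppose that $N_1\le cp$, with $c$ a small absolute constant.

The entries of a $p\times m$ matrix of rank at most $N_1$ are quadratic polynomials in $2N_1m$ variables. By Lemma \ref{lem:warren}, such matrices have at most $(8ep/N_1)^{2N_1m}<e^{pm/8}$ sign patterns. Hoeffding's inequality and a union bound give a matrix $\sigma\in\{\pm1\}^{p\times m}$ that differs from every one of these patterns in more than $pm/4$ entries. Define
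\[
f_j=\frac1{128}\sum_{i=1}^m\sigma_{ji}\psi_i,\qquad
\Gamma g=\sum_{j=1}^p\Big(1-\frac{\|g-g_j\|}{16\eps}\Big)_+f_j .
\]
Each $f_j$ is $1$-Lipschitz and $\|f_j\|\le8\eps$. Each summand of $\Gamma$ is thus $\frac12$-Lipschitz in $g$, and at most one is nonzero at any $g$. So $\Gamma\in\Lip_1$ and $\Gamma g_j=f_j$.

The matrix $V_{ji}=128\lambda_i(\Gamma_\theta g_j)$ has rank at most $N_1$. For some row $j$, \eqref{eq:cube} therefore gives
\[
\frac m4<\sum_i|\sigma_{ji}-V_{ji}|\le\frac{256m}\theta\|f_j-\Gamma_\theta g_j\|\le\frac m4 .
\]
This contradiction proves $N_1>cp$.
\end{proof}

Steps 1 and 2 use only the error at $o$, so they also apply to the weaker error criterion of \cite{BFZZ}.

\begin{remark}[Monotone sublinear operators]\label{rem:convex}
The bound $\log(2+K)\ge c\,n_1(C\eps)$ holds even if only monotone sublinear operators are to be approximated. Apply Lemma \ref{lem:cube} on $E_1$ at scale $\Delta$, and keep at least $e^{m/8}/(m+1)$ sets of $\mathcal C$ with a common cardinality $s$. We may assume that $m$ is large. For a subfamily $\mathcal A$ let
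\[
\Gamma g\equiv\frac\theta{2m}\max_{S\in\mathcal A\cup\{\emptyset\}}\sum_{i\in S}\lambda_i(g).
\]
This operator is monotone, sublinear and in $\Lip_1$. Its value at $\psi_S$ is $\theta s/(2m)$ for $S\in\mathcal A$, and is smaller by at least $\theta/16=64\eps$ for the other sets that we kept. The argument of Step 2 gives $e^{m/8}/(m+1)\le C(K+m+1)^4$.
\end{remark}

\subsection{The Sharp Tail Condition}

For a process in $\R^d$ put
\[
\xi=\sup_{t\le T}|X_t|,\qquad\alpha_j=4^j\,\PP(\xi\ge2^j),\qquad\Sigma=\sum_{j\in\mathbb Z}\alpha_j^{d/(d+2)} .
\]
The condition $\Sigma<\infty$ means that $\xi\in L^{2,2d/(d+2)}$. It holds if $\PP(\xi\ge r)=O(r^{-2}(\log r)^{-\beta})$ for some $\beta>1+2/d$, and in particular if $\xi$ has a moment of order above two. Part (i) below is a pathwise form of Pierce's lemma, and part (iii) is a standard quantization bound; see \cite{GL}.

\begin{theorem}\label{thm:tail}
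\begin{enumerate}
\item[(i)] For all $\eps>0$, we have $n(\eps)\le C\,\Sigma^{(d+2)/2}\eps^{-d}$.
\item[(ii)] Every law on $[0,\infty)$ with finite second moment is the law of $\xi$ for a continuous process with $\liminf_{\eps\to0}\eps^dn(\eps)\ge c\,\Sigma^{(d+2)/2}$. This includes the case $\Sigma=\infty$.
\item[(iii)] If the law of some $X_t$ is not singular with respect to Lebesgue measure, then $\liminf_{\eps\to0}\eps^dn(\eps)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S_j=\{2^j\le|x|<2^{j+1}\}$.

(i) Assume $0<\Sigma<\infty$, and let $N>0$ be real. Place at most $k_j=\lfloor N\alpha_j^{d/(d+2)}/\Sigma\rfloor$ points so that every point of $S_j$ is within $C2^j(1+k_j)^{-1/d}$ of one of them or of the origin. The union $A$ of these sets has at most $N$ points, and
\[
\|\rho_A\|^2\le C\sum_j\alpha_j(1+k_j)^{-2/d}\le CN^{-2/d}\,\Sigma^{(d+2)/d}.
\]
Choose $N$ so that the right side equals $\eps^2$.

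(ii) Take an $\mathcal F_0$-measurable $\xi$ with the given law. Let $X_t=\xi\gamma(t)$, where $\gamma$ is a continuous map of $[0,T]$ onto the closed unit ball with $\gamma(0)=0$. Suppose that $\|\rho_A\|\le\eps$, and put $k_j=|A\cap S_j|$. Comparing volumes in the middle half of the shell gives $\sup_{S_j}\rho_A\ge c2^j(1+k_j)^{-1/d}$.

Let $\beta_j=4^j\PP(2^j\le\xi<2^{j+1})$. The path covers $S_j$ when $\xi\ge2^{j+1}$, so
\[
\eps^2\ge c\sum_j\beta_{j+1}(1+k_j)^{-2/d}.
\]
For finite $J\subset\mathbb Z$, H\"older's inequality now yields
\[
|A|+|J|\ge c\,\eps^{-d}\Big(\sum_{j\in J}\beta_{j+1}^{d/(d+2)}\Big)^{(d+2)/2}.
\]
Let $\eps\to0$ and then $J\uparrow\mathbb Z$. Finally $\alpha_j=\sum_{i\ge j}4^{j-i}\beta_i$, so subadditivity of $a\mapsto a^{d/(d+2)}$ gives $\Sigma\le C\sum_i\beta_i^{d/(d+2)}$.

(iii) The law dominates $\kappa$ times Lebesgue measure on a set of volume $v$, for some $\kappa,v\in(0,\infty)$. Balls of radius $r=c(v/(|A|+1))^{1/d}$ about $A\cup\{o\}$ cover at most half of this set. Hence $\|\rho_A\|^2\ge\kappa vr^2/2$.
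\end{proof}

Combining Theorems \ref{thm:operator}, \ref{thm:lower} and \ref{thm:tail} gives the rates announced in the introduction.

\begin{corollary}\label{cor:rates}
Let $E_i=\R^{d_i}$, and let $\Sigma<\infty$ for both processes. Every $\Gamma\in\Lip_L$ has an operator network of error at most $\eps$, with three hidden layers in the branch, such that
\[
N_2=O(\eps^{-d_1}),\qquad N_1=O(\eps^{-d_2}),\qquad\log K=O(\eps^{-d_1}).
\]
All three orders are optimal if both processes satisfy the condition in Theorem \ref{thm:tail}(iii). For every square-integrable law of $\xi$ with $\Sigma=\infty$, there is a continuous input process for which the orders of $N_2$ and $\log K$ fail.
\end{corollary}

For the space-time process $(t,X_t)$, take the product of $A\cup\{0\}$ with a time grid of mesh $T\eps^2$. The distance to this set is at most $2\rho_A+\eps w$. So $\Sigma<\infty$ gives $n_2(\eps)=O(\eps^{-d-2})$ for whole price surfaces.

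\section{European Option Pricing Operator}\label{sec:eu}

From now on $E_1=\R^d$ and $E_2=[0,T]\times\R^d$. Let $(\PP_z)_{z\in E_2}$ be a Borel strong Markov family on the space of c\`adl\`ag paths, with the augmented right-continuous filtration. Under $\PP_{(t,x)}$ the process $X$ starts from $x$ at time $t$, and $\E_{(t,x)}\sup_{t\le s\le T}|X_s|^2<\infty$. Put $Z_s=(s,X_s)$. The input and output seminorms are those of $X$ and $Z$ under $\PP_o$. We also regard functions of $x$ as functions on $E_2$.

Let $r:E_2\to[0,\bar r]$ be a Borel interest rate, and put $D_{t,s}=\exp(-\int_t^sr(Z_v)\,dv)$. For $z=(t,x)$ define
\[
\Gamma^Eg(z)=\E_z[D_{t,T}\,g(X_T)],\qquad
\Gamma^Ag(z)=\sup_{\tau}\E_z[D_{t,\tau}\,g(X_\tau)],
\]
where $\tau$ runs over the stopping times with values in $[t,T]$.

\begin{assumption}\label{ass:price}
The pricing operator under consideration maps $\cG$ into $\cU$.
\end{assumption}

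\begin{remark}\label{rem:sde}
This is the output regularity already required in Section \ref{sec:scaling}. It holds, for some $L$, if $r$ is constant and $X$ solves an SDE with Lipschitz coefficients of linear growth, possibly with square-integrable jumps; see also \cite{Ph}. Indeed, set $X^{t,x}_s=x$ for $s\le t$. Then
\[
\Gamma^Ag(t,x)=\sup_{0\le\tau\le T}\E[e^{-r(\tau-t)_+}g(X^{t,x}_\tau)],
\]
and $\tau=T$ gives $\Gamma^E$. The claim follows from the standard estimates $\E\sup_s|X^{t,x}_s|^2=O(w(x)^2)$ and $\E\sup_s|X^{t,x}_s-X^{t',x'}_s|^2=O(|x-x'|^2+w(x)^2|t-t'|)$.
\end{remark}

The Doob inequality argument used for $\Gamma^E$ in \cite{BFZZ} applies equally to $\Gamma^A$.

\begin{lemma}\label{lem:doob}
Let $\Gamma\in\{\Gamma^E,\Gamma^A\}$ satisfy Assumption \ref{ass:price}. Then $\|\Gamma g-\Gamma g'\|\le2\|g-g'\|$ on $\cG$.
\end{lemma}

\begin{proof}
By the Markov property, for each $s$ we have almost surely
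\[
|\Gamma g-\Gamma g'|(Z_s)\le\E_o\Big[\sup_{v\le T}|g-g'|(X_v)\,\Big|\,\mathcal F_s\Big].
\]
The left side is right-continuous in $s$. Apply Doob's inequality to the right-continuous version of the martingale on the right.
\end{proof}

\begin{theorem}
Let $\Gamma^E$ satisfy Assumption \ref{ass:price}, and let $0<\eps\le1$. Error $\eps$ is achieved with $N_2=n_1(c\eps)+1$, $N_1=n_2(c\eps)+1$ and a linear branch of size at most $N_1N_2$.
\end{theorem}

\begin{proof}
With $\delta=c\eps$, take $b_k,q_k,I$ from Theorem \ref{thm:function} and $A,\Pi$ from the proof of Theorem \ref{thm:functional}. Put $a_k(\bg)=\Gamma^E(g\circ\Pi)(b_k)$, which is linear in $\bg$. The function $\chi=\Gamma^E\rho_A$ lies in $\cU$, has $\|\chi\|\le2\delta$, and satisfies $|a_k(\bg)-\Gamma^Eg(b_k)|\le\chi(b_k)$. The error is therefore at most $\|\Gamma^Eg-I\Gamma^Eg\|+\|I\chi\|\le C\delta$.
\end{proof}

\section{Deep neural operator of polynomial size for American option pricing}\label{sec:am}

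The operator $\Gamma^A$ is monotone and sublinear, but by Remark \ref{rem:convex} this does not yield small networks. We use instead the following classical fact \cite{ELM}. For $u=\Gamma^Ag$, continuous by Assumption \ref{ass:price}, the process $Y_s=D_{t,s}u(Z_s)$ is the Snell envelope of the discounted payoff under $\PP_z$. In particular $u\ge g$, the process $Y$ is a supermartingale, and
\begin{equation}\label{eq:super}
\E_z[D_{t,\sigma}u(Z_\sigma)]\le u(z)\qquad\text{for every stopping time }\sigma\in[t,T].
\end{equation}

\begin{lemma}\label{lem:mart}
Equality holds in \eqref{eq:super} if, for some $\eta>0$, we have $u(Z_s)\ge g(X_s)+\eta$ for all $s\in[t,\sigma)$.
\end{lemma}

\begin{proof}
Every stopping time $\tau$ satisfies
\[
\E_z[D_{t,\tau}g(X_\tau)]+\eta e^{-\bar rT}\PP_z(\tau<\sigma)\le\E_zY_\tau\le\E_zY_{\tau\wedge\sigma}\le u(z).
\]
Along a maximizing sequence, $\PP_z(\tau<\sigma)\to0$ and $\E_zY_{\tau\wedge\sigma}\to u(z)$. Since $\sup_s|Y_s|$ is integrable, also $\E_zY_{\tau\wedge\sigma}\to\E_zY_\sigma$.
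\end{proof}

\begin{theorem}[American Option Pricing Operator]\label{thm:american}
Let $\Gamma^A$ satisfy Assumption \ref{ass:price}. There are $c,C>0$, depending only on $d$ and $L$, with the following property. Let $0<\eps\le1$ and $\delta=c\eps$, and choose $R\ge2$ with $\E_o(\xi-R/2)_+^2\le\delta^2$. Then $\Gamma^A$ has an operator network of error at most $\eps$, with the trunk of Theorem \ref{thm:function}, such that
\[
N_2=n_1(3\delta)+1,\qquad N_1=n_2(3\delta)+1,\qquad K\le C(R/\eps)^{(2d+5)(2d+7)}.
\]
If $\E_o\xi^p<\infty$ for some $p>2$, then $N_2=O(\eps^{-d})$ and $N_1=O(\eps^{-d-2})$, and one can take $R/\eps=O(\eps^{-p/(p-2)})$. The total size is then polynomial in $1/\eps$.
\end{theorem}

The branch runs value iteration for a finite Markov chain, as in the methods of \cite{KD,BP}. A time grid cannot be used here, because nothing bounds the speed of $X$. Instead, the chain takes a step whenever the price of some payoff has moved by $\delta$. The price functions themselves then provide a Lyapunov function that bounds the number of steps.

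\begin{proof}
Write $\Gamma=\Gamma^A$, $\bar d=d+2$, $\Lambda=R/\delta$ and $\cK=[0,T]\times\{|x|\le R\}$. For $h\le R$, the set $\cK$ has an $h$-net of at most $C(R/h)^{\bar d}$ points. Since $\Gamma g(T,0)=g(0)$, we have $|\Gamma g|\le2Lw$ for $g\in\cG$. Put
\[
\chi=6L\,\Gamma\big((|\cdot|-R/2)_+\big).
\]
This function is nonnegative and $6L^2$-Lipschitz, and it satisfies \eqref{eq:super}. For $|x|\ge R$ we have $|x|-R/2\ge w(x)/3$. Together with Lemma \ref{lem:doob}, this gives
\begin{equation}\label{eq:chi}
\|\chi\|\le12L\delta,\qquad|\Gamma g|\le\chi\ \text{ on }\{|x|\ge R\}\quad(g\in\cG).
\end{equation}

\smallskip\noindent\textbf{Step 1 (finitely many prices detect every move).}
Define the pseudometric
\[
\rho^*(z,z')=\sup_{g\in\cG}|\Gamma g(z)-\Gamma g(z')|\le L\rho(z,z').
\]
Consider the functions $v=\Gamma g+\Gamma w$ with $g\in\cG$. Each is $2L$-Lipschitz and satisfies \eqref{eq:super}. Moreover $v\ge g+w\ge0$ everywhere, and $v\le M:=6LR$ on $\cK$. Every $\Gamma g$ is a difference of two such functions. So for any two points $a,a'$, some such $v$ has $|v(a)-v(a')|\ge\rho^*(a,a')/3$.

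Choose one $v$ for each pair of points in a $\delta/(100L)$-net of $\cK$. This gives $v_1,\dots,v_J$ with $J\le C\Lambda^{2\bar d}$. Since $0.98/3-0.04\ge1/4$,
\begin{equation}\label{eq:detect}
z,z'\in\cK,\quad\rho^*(z,z')\ge\delta\quad\Longrightarrow\quad\max_j|v_j(z)-v_j(z')|\ge\delta/4.
\end{equation}
Put $\varphi(s)=s(2M-s)$, and define on $\cK$
\[
\Psi=1+\frac{16}{\delta^2}\sum_{j=1}^J\varphi(v_j).
\]
Then $1\le\Psi\le\bar\Psi:=C\Lambda^{2\bar d+2}$ and $\Lip(\Psi)\le C\Lambda^{2\bar d+1}/\delta$. Choose $h=c'\delta\Lambda^{-2\bar d-2}$, with $c'=c'(d,L)$ so small that
\begin{equation}\label{eq:h}
Lh\le\delta,\qquad h\,\Lip(\Psi)\le\tfrac12,\qquad16L^2h\bar\Psi\le\delta.
\end{equation}
Let $F\subset\cK$ be an $h$-net with $|F|\le C\Lambda^{\bar d(2\bar d+3)}$, and let $\Pi:\cK\to F$ be a Borel nearest-point map.

\smallskip\noindent\textbf{Step 2 (a finite chain with short lifetime).}
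For $z=(t,x)\in F$ let
\[
\sigma=T\wedge\inf\{s\ge t:\ \rho^*(Z_s,z)>\delta\ \text{ or }\ |X_s|>R\}.
\]
This is a stopping time, since the set being entered is open. Define
\begin{align*}
Qf(z)&=\E_z[D_{t,\sigma}f(Z_\sigma);\ \sigma<T,\ |X_\sigma|<R],\\
Bf(z)&=\E_z[D_{t,\sigma}f(Z_\sigma);\ \sigma=T,\ |X_\sigma|<R].
\end{align*}
Put $\widehat Qf=Q(f\circ\Pi)$ and $\widehat Bf=B(f\circ\Pi)$. These are substochastic matrices indexed by $F$, and they do not depend on the payoff. By right-continuity, the measure $Q(z,\cdot)$ is carried by $\{z'\in\cK:\rho^*(z',z)\ge\delta\}$.

We have the identity $\varphi(s')=s^2+2(M-s)s'-(s'-s)^2$. Take $s=v_j(z)$ and $s'=v_j(z')$, and integrate against $Q(z,dz')$. Using $Q1\le1$ and $Qv_j\le v_j$, we obtain
\[
Q\varphi(v_j)(z)\le\varphi(v_j(z))-\int(v_j(z')-v_j(z))^2\,Q(z,dz').
\]
Sum over $j$ and apply \eqref{eq:detect}. This gives $Q\Psi\le Q1+(\Psi-1)-Q1=\Psi-1$. By \eqref{eq:h},
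\begin{equation}\label{eq:lyap}
\widehat Q\Psi\le\Psi-\tfrac12\le\Big(1-\frac1{2\bar\Psi}\Big)\Psi\qquad\text{on }F.
\end{equation}

\smallskip\noindent\textbf{Step 3 (value iteration).}
Fix $g\in\cG$ and let $u=\Gamma g$. For $z\in F$ put
\[
G(z)=\max\{g(z'):z'\in F,\ \rho^*(z',z)\le2\delta\},\qquad U(z)=\E_z[D_{t,\sigma}u(Z_\sigma)].
\]
We claim that on $F$
\begin{equation}\label{eq:dpp}
G\le u+2\delta,\qquad U\le u,\qquad U=u\ \text{ wherever }u>G+3\delta.
\end{equation}
The first inequality follows from $g\le u$ and the definition of $\rho^*$. The second is \eqref{eq:super}. For the third, let $t\le s<\sigma$. Then $Z_s\in\cK$ and $\rho^*(\Pi Z_s,z)\le\delta+Lh\le2\delta$, so $g(X_s)\le G(z)+\delta$. Hence
\[
u(Z_s)\ge u(z)-\delta>G(z)+2\delta\ge g(X_s)+\delta,
\]
and Lemma \ref{lem:mart} applies.

Recall that $u=g$ at time $T$. By \eqref{eq:chi}, and by \eqref{eq:super} for $\chi\ge0$,
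\[
|U-Qu-Bg|(z)\le\E_z[D_{t,\sigma}\chi(Z_\sigma);\ |X_\sigma|\ge R]\le(\chi-Q\chi)(z).
\]
The Lipschitz constants of $u$, $g$ and $\chi$ sum to at most $8L^2$. Therefore
\begin{equation}\label{eq:beta}
|U-\widehat Qu-\widehat Bg|\le\beta:=\chi-\widehat Q\chi+8L^2h.
\end{equation}
Define vectors indexed by $F$ through
\begin{equation}\label{eq:iteration}
V_0=0,\qquad V_{k+1}=\max\{G,\ \widehat QV_k+\widehat Bg\}.
\end{equation}
By \eqref{eq:dpp} and \eqref{eq:beta}, the errors $e_k=|u-V_k|$ satisfy
\[
e_{k+1}\le\max\{3\delta,\ \widehat Qe_k+\beta\}.
\]
The function $f=3\delta+\chi+16L^2h\Psi$ has $f\ge3\delta$, and \eqref{eq:lyap} gives $\widehat Qf+\beta\le f$. By induction, $e_k\le f+\widehat Q^ke_0$. Since $e_0\le M\Psi$, \eqref{eq:lyap} also gives $\widehat Q^ke_0\le M\bar\Psi e^{-k/(2\bar\Psi)}$. This is at most $\delta$ for some $k_*\le C\Lambda^{2\bar d+3}$ that does not depend on $g$. With \eqref{eq:h} we conclude that
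\begin{equation}\label{eq:value}
|\Gamma g-V_{k_*}|\le5\delta+\chi\qquad\text{on }F.
\end{equation}

\smallskip\noindent\textbf{Step 4 (operator approximation).}
Let $A$ attain $n_1(3\delta)$, and use $A\cup\{o\}$ as sensors. From the data $\bg$ form
\[
\hat g=\min_{a\in A\cup\{o\}}\big(g(a)+|\cdot-a|\big).
\]
Then $\hat g\in\cG$ and $0\le\hat g-g\le2\rho_A$. By Lemma \ref{lem:doob}, $\|\Gamma g-\Gamma\hat g\|\le12\delta$.

Take $b_k,q_k,I$ from Theorem \ref{thm:function} at scale $3\delta$. The branch computes $\hat g$ on $F$ and runs \eqref{eq:iteration} for $\hat g$. It returns $a_k=V_{k_*}(\Pi b_k)$ if $b_k\in\cK$, and $a_k=0$ otherwise. By \eqref{eq:value} and \eqref{eq:chi}, in both cases $|a_k-\Gamma\hat g(b_k)|\le C\delta+\chi(b_k)$. Thus
\[
\|\Gamma g-\Gamma_\theta g\|\le12\delta+\|\Gamma\hat g-I\Gamma\hat g\|+C\delta+\|I\chi\|\le C\delta,
\]
which is at most $\eps$ when $c$ is small.

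It remains to count parameters. Nets of mesh $\delta$ in $\{|x|\le R\}$ and in $\cK$ have distance functions at most $\delta+2(|x|-R)_+$. Hence $N_2\le C\Lambda^d$ and $N_1\le C\Lambda^{\bar d}$. All operations in the branch are affine maps, minima or maxima. Computing $\hat g$ on $F$ takes at most $CN_2|F|$ parameters. Computing $G$ and $\widehat B\hat g$ takes at most $C|F|^2$. So does each step of \eqref{eq:iteration}, including the transport of these two vectors to the next layer. Altogether,
\[
K\le C\big(N_1+N_2|F|+k_*|F|^2\big)\le C\Lambda^{(2\bar d+1)(2\bar d+3)}.
\]
The last assertions of the theorem follow from Theorem \ref{thm:tail}(i), the observation after Corollary \ref{cor:rates}, and the bound $\E_o(\xi-R/2)_+^2\le(R/2)^{2-p}\E_o\xi^p$.
\end{proof}

By Remark \ref{rem:sde}, the theorem applies to the multidimensional Black--Scholes model, and hence to the solution operator of its free-boundary problem. It also applies to degenerate diffusions and to jump diffusions with power tails.

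\begin{thebibliography}{99}\small

\bibitem{AFR} N. Alon, P. Frankl and V. R\"odl. Geometrical realization of set systems and probabilistic communication complexity. \emph{Proc. 26th FOCS}, 1985.

\bibitem{BP} V. Bally and G. Pag\`es. A quantization algorithm for solving multidimensional discrete-time optimal stopping problems. \emph{Bernoulli} 9, 2003.

\bibitem{BFZZ} E. Bayraktar, Q. Feng, Z. Zhang and Z. Zhang. Deep neural operator learning for probabilistic models. arXiv:2511.07235, 2025.

\bibitem{BK} P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

\bibitem{BSS} J. Blessing, P. Schmocker and A. Sgarabottolo. Neural operators approximate strongly continuous convex monotone semigroups. arXiv:2609.02727, 2026.

\bibitem{CC} T. Chen and H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. \emph{IEEE Trans. Neural Networks} 6, 1995.

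\bibitem{DFW} H. Du, Q. Feng and W. Wang. Deep neural operator learning for stochastic heat equations and applications. arXiv:2611.04955, 2026.

\bibitem{ELM} N. El Karoui, J.-P. Lepeltier and A. Millet. A probabilistic approach to the reduite in optimal stopping. \emph{Probab. Math. Statist.} 13, 1992.

\bibitem{FK} T. Furuya and A. Kratsios. Polynomial scaling is possible for neural operator approximations of structured families of BSDEs. arXiv:2410.14788.

\bibitem{GJ} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.

\bibitem{Go} L. Gonon. Deep neural network expressivity for optimal stopping problems. \emph{Finance Stoch.} 28, 2024.

\bibitem{GL} S. Graf and H. Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Lecture Notes in Math. 1730, Springer, 2000.

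\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.

\bibitem{KD} H. Kushner and P. Dupuis. \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}. Second edition, Springer, 2001.

\bibitem{La} S. Lanthaler. Operator learning of Lipschitz operators: an information-theoretic perspective. arXiv:2406.18794, 2024.

\bibitem{LMK} S. Lanthaler, S. Mishra and G. E. Karniadakis. Error estimates for DeepONets: a deep learning framework in infinite dimensions. \emph{Trans. Math. Appl.} 6, 2022.

\bibitem{LS} S. Lanthaler and A. M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924.

\bibitem{LV} J.-H. Lin and J. S. Vitter. Approximation algorithms for geometric median problems. \emph{Inform. Process. Lett.} 44, 1992.

\bibitem{LZLS} H. Liu, Z. Zhang, W. Liao and H. Schaeffer. Neural scaling laws of deep ReLU and deep operator network: a theoretical study. arXiv:2410.00357, 2024.

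\bibitem{LiuShen} R. Liu and J. Shen. Uniform approximation for operator learning on compact sets. arXiv:2610.11709, 2026.

\bibitem{Lo} G. G. Lorentz. Metric entropy and approximation. \emph{Bull. Amer. Math. Soc.} 72, 1966.

\bibitem{Loz} G. Ya. Lozanovskii. On some Banach lattices. \emph{Siberian Math. J.} 10, 1969.

\bibitem{Lu} L. Lu, P. Jin, G. Pang, Z. Zhang and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nature Mach. Intell.} 3, 2021.

\bibitem{MP} R. Mettu and C. G. Plaxton. The online median problem. \emph{SIAM J. Comput.} 32, 2003.

\bibitem{Ph} H. Pham. Optimal stopping of controlled jump diffusion processes: a viscosity solution approach. \emph{J. Math. Systems Estim. Control} 8, 1998.

\bibitem{PR} R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris} 316, 1993.

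\bibitem{Wa} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.

\bibitem{Ya} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.

\end{thebibliography}
\end{document}
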